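# A pruning criterion with performance guarantees for strongly monotone and for random discrete Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a pruning criterion for discrete Nash equilibrium problems whose strategy profiles are the integer points of a product of convex sets in $[-R,R]^n$. The objective functions need not be convex, but a Lipschitz constant for their gradients must be known. The resulting branch-and-prune method finds all pure equilibria, and we bound its effort in two settings. For strongly monotone games with condition number $\kappa$, it leaves at most $(\lfloor\kappa\rfloor+1)^n$ points to be checked, whatever the strategy sets are. The base of this bound is optimal. For possibly non-convex quadratic games with independent random coefficients of bounded range and density, it leaves $O(\log R)$ points in expectation when $n$ is fixed. This order is optimal as well. In contrast, the criterion of Schwarze and Stein can leave on the order of $R^{n-N}$ points in an $N$-player game with $\kappa=1$.

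**Keywords** Nash equilibrium problem · Discrete game · Branch and prune · Strong monotonicity · Smoothed analysis

## 1 Introduction

A Nash equilibrium [14] is a choice of strategies in which each player responds optimally to the others. With integer strategies, even a well-conditioned game may have many pure equilibria or none. A method that finds them all must therefore rule out most strategy profiles without examining them one by one.

Sagratella [17] developed a branch-and-prune method for games with box constraints. Schwarze and Stein [19, Thm. 3.2] extended its pruning criterion to convex strategy sets. Under convexity and sign conditions on derivatives, their theorem certifies that a player gains by changing one variable by one unit. It does not bound the number of points that remain. In their completed test runs, about 7% of all feasible points had to be checked on average.

Other exact methods use cutting planes [5, 6, 10], and local deviations are studied in [12]. To our knowledge, none of these works bounds the effort by a polynomial in the logarithm of the size of the strategy sets. Köppe, Ryan and Queyranne [13] obtain such a bound in fixed dimension, for a class of piecewise linear payoffs. The closest result for nonlinear monotone games is due to Fabiani and Sagratella [7]. They enclose all equilibria in a ball, assuming contractive best responses and a bound on the distance between discrete and continuous best responses. That distance depends on the strategy sets. Sankaranarayanan [18] proves related proximity bounds for convex quadratic games on unconstrained lattices.

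We give a criterion that needs neither the convexity conditions on the objective functions nor the sign conditions of [19]. It applies to convex strategy sets with profiles in $[-R,R]^n$, provided that a Lipschitz constant $L$ of the players' gradients is known. It has the following consequences.

1. Let the game be strongly monotone with modulus $\mu$, or satisfy the weaker Assumption 2.2. Let $\kappa\le L/\mu$ be the condition number defined there. Then at most $(\lfloor\kappa\rfloor+1)^n$ points remain. For fixed $n$ and $L/\mu$, they are found with $O(\log R)$ branching nodes.
2. Let the objective functions be quadratic, with independent random coefficients of bounded range and density. Neither convexity nor monotonicity is assumed. For fixed $n$, an expected $O(\log R)$ points remain after an expected $O(\log^2R)$ nodes. This also holds for random quadratic perturbations of any game with a bounded Lipschitz constant.

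We show by counting equilibria that no pruning method can improve the base $\lfloor\kappa\rfloor+1$ in the first bound or the order $\log R$ of the remaining points in the second. Each application of our criterion requires a convex integer nearest-point problem, whereas the test in [19] requires linear programs.

Section 2 states the assumptions, Sect. 3 proves the criterion, and Sect. 4 builds an algorithm on it. Section 5 contains the upper and lower bounds and their consequences for the running time in fixed dimension. Section 6 concludes, and Appendix A makes the comparison with [19] precise.

## 2 Problem description and preliminary results

Player $\nu\in\{1,\dots,N\}$ controls $x^\nu\in\mathbb R^{n_\nu}$. Given the rivals' variables $x^{-\nu}$, she solves

$$Q^\nu(x^{-\nu}):\qquad \min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu:=\widehat X_\nu\cap\mathbb Z^{n_\nu},$$

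where $\widehat X_\nu:=\{x^\nu\in\mathbb R^{n_\nu}\mid g^\nu(x^\nu)\le0\}$. We put $n:=\sum_\nu n_\nu$, $\Omega:=\prod_\nu X_\nu$ and $\widehat\Omega:=\prod_\nu\widehat X_\nu$. A point $x\in\Omega$ is an *equilibrium* if $x^\nu$ solves $Q^\nu(x^{-\nu})$ for every $\nu$. The task is to compute the set $E$ of all equilibria, which may be empty.

The functions $\theta_\nu$ are continuously differentiable near $\widehat\Omega$. We write $F^\nu:=\nabla_{x^\nu}\theta_\nu$ and $F:=(F^1,\dots,F^N)$. The norm $\|\cdot\|$ is Euclidean, and logarithms have base two.

**Assumption 2.1** The entries of each $g^\nu$ are convex, $\Omega\ne\emptyset$, and $\widehat\Omega\subseteq[-R,R]^n$ for an integer $R\ge1$. Constants $0<\ell\le L$ are given such that, for all $x,y\in\widehat\Omega$ and all $\nu$, we have $\|F(x)-F(y)\|\le L\|x-y\|$ and

$$\theta_\nu(y^\nu,x^{-\nu})\le\theta_\nu(x)+\langle F^\nu(x),y^\nu-x^\nu\rangle+\frac\ell2\|y^\nu-x^\nu\|^2. \tag{1}$$

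Integration along a segment shows that $\ell=L$ is always admissible. For the twice continuously differentiable objective functions of [19], a constant $L$ exists whenever $\widehat\Omega$ is bounded.

The next assumption is not needed for the criterion or for the correctness of the algorithm. It is used for the worst-case bounds.

**Assumption 2.2** A constant $\mu\in(0,\ell]$ is given such that, for all $x,y\in\Omega$,

$$\sum_{\nu=1}^N\max\{0,\langle F^\nu(x)-F^\nu(y),x^\nu-y^\nu\rangle\}\ \ge\ \mu\|x-y\|^2. \tag{2}$$

We then call $\kappa:=\ell/\mu$ the *condition number*.

Inequality (2) holds if $F$ is strongly monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. It also holds for uniform block P-functions [8], for which the largest of the $N$ inner products is at least $\mu\|x-y\|^2$.

The following example shows that neither short deviations nor proximity to a continuous solution can give bounds that are uniform in the strategy sets.

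**Example 2.3** For positive integers $k$ and $p$, let each player minimize $\frac12\|x^\nu-(k/2,1/2)\|^2$ over the integer points of the segment from $(0,0)$ to $(kp,p)$. Here $\ell=L=\mu=1$. Each player has the two optimal strategies $(0,0)$ and $(k,1)$. Both lie at distance greater than $k/2$ from the continuous solution. Moreover, every feasible deviation is longer than $k$, so tests with deviations of length at most $k$ exclude no point.

## 3 Theoretical foundation

For a positive integer $M$ and $r\in\{0,\dots,M-1\}^n$, define the residue class

$$\Omega_r:=\Omega\cap(r+M\mathbb Z^n).$$

If two feasible points lie in the same class, a player can move a fraction $1/M$ of the way from one to the other and stay feasible. This use of congruences is classical in the study of lattice points in convex sets [4, 15]. Here it supplies deviations whose curvature term is small relative to their linear term.

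**Lemma 3.1** *Let Assumption 2.1 hold, let $x\in E$, and let $y\in\Omega$ satisfy $y\equiv x\pmod M$. Then*

$$\langle F^\nu(x),x^\nu-y^\nu\rangle\le\frac{\ell}{2M}\|x^\nu-y^\nu\|^2,\qquad\nu=1,\dots,N. \tag{3}$$

*Proof* The point $w^\nu:=x^\nu+(y^\nu-x^\nu)/M$ is integer, and it lies in $\widehat X_\nu$ by convexity. Since $x\in E$, inequality (1) gives

$$0\le\theta_\nu(w^\nu,x^{-\nu})-\theta_\nu(x)\le\frac1M\langle F^\nu(x),y^\nu-x^\nu\rangle+\frac{\ell}{2M^2}\|y^\nu-x^\nu\|^2.$$

Multiplication by $M$ proves (3). □

To discard many points at once, we group them by the endpoint of a gradient step. Define

$$t:=\frac M{2\ell},\qquad T(x):=x-tF(x),\qquad K:=1+tL.$$

The map $T$ is $K$-Lipschitz on $\widehat\Omega$.

**Theorem 3.2** *Let Assumption 2.1 hold, let $\Omega_r\ne\emptyset$ and $z\in\mathbb R^n$, and let $\bar x$ be a point of $\Omega_r$ nearest to $z$. Then every $x\in E\cap\Omega_r$ satisfies*

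$$\|x-\bar x\|\le4\,\|T(x)-z\|. \tag{4}$$

*Consequently, for $\varepsilon\ge0$ and $Y:=\{x\in\Omega_r\mid\|T(x)-z\|\le\varepsilon\}$, the following statements hold.*

*(i) If $\|T(\bar x)-z\|>(4K+1)\varepsilon$, then $Y$ contains no equilibrium.*

*(ii) If $\varepsilon<1/4$, then $Y$ contains no equilibrium other than possibly $\bar x$.*

*Proof* Let $x\in E\cap\Omega_r$ and $u:=\bar x-x$. We sum (3) with $y=\bar x$ over all players and multiply by $t$. This gives

$$\langle T(x)-x,u\rangle\le\tfrac14\|u\|^2.$$

Expanding the inequality $\|z-\bar x\|^2\le\|z-x\|^2$ gives

$$\langle z-x,u\rangle\ge\tfrac12\|u\|^2.$$

By subtraction, $\langle z-T(x),u\rangle\ge\frac14\|u\|^2$. The Cauchy–Schwarz inequality now yields (4).

If in addition $x\in Y$, then $\|x-\bar x\|\le4\varepsilon$, and so

$$\|T(\bar x)-z\|\le K\|\bar x-x\|+\|T(x)-z\|\le(4K+1)\varepsilon.$$

This proves (i). If $\varepsilon<1/4$, the integer points $x$ and $\bar x$ are less than one apart and hence equal. This proves (ii). □

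The residual $z-T(\bar x)$ is a discrete counterpart of Robinson's normal map [16]. It is in general discontinuous in $z$, because the nearest point can jump over a long distance, as in Example 2.3. Theorem 3.2 shows that a Lipschitz exclusion test is nevertheless valid. Estimate (4) is of the same kind as Federer's estimate for projections onto sets of positive reach [9]. The role of the modulus $M$ is to permit a long step $t$, which Sect. 5.1 will need.

Lemma 3.1 also lets two points be tested against each other.

**Corollary 3.3** *Let Assumptions 2.1 and 2.2 hold, and put $m:=\lfloor\kappa\rfloor+1$. Let $x,y\in\Omega$ be distinct and congruent modulo $m$. Then (3) with $M=m$ fails for at least one of the ordered pairs $(x,y)$ and $(y,x)$. In particular,*

$$|E|\le(\lfloor\kappa\rfloor+1)^n.$$

*Proof* Suppose that (3) holds for both pairs. Adding the two inequalities gives

$$\langle F^\nu(x)-F^\nu(y),x^\nu-y^\nu\rangle\le\frac\ell m\|x^\nu-y^\nu\|^2$$

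for each $\nu$. The right-hand sides are non-negative, so (2) implies $\mu\le\ell/m$. This contradicts $m>\kappa$. By Lemma 3.1, each of the $m^n$ residue classes therefore contains at most one equilibrium. □

**Remark 3.4** The proofs of Lemma 3.1 and Corollary 3.3 use neither $R$ nor $L$. They remain valid if each player has her own norm and $\|u\|^2:=\sum_\nu\|u^\nu\|^2$. For example, let $F(x)=Ax+d$, and let the block diagonal part $H$ of $A$ be positive definite. Suppose that $q:=\|H^{-1/2}(A-H)H^{-1/2}\|_2<1$. In the norm $(u^\top Hu)^{1/2}$ we may take $\ell=1$ and $\mu=1-q$. Such a game has at most $(\lfloor1/(1-q)\rfloor+1)^n$ equilibria on any convex strategy sets, however ill-conditioned $H$ is.

## 4 Algorithmic application

The method branches on the value of $T(x)$ and collects a set of candidates. It then prunes this set before solving any best-response problem.

### 4.1 Branching method

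A *dyadic cube* of side $\delta$ is a set $\delta(k+[0,1]^n)$, where $k\in\mathbb Z^n$ and $\delta$ is an integer power of two. Let $\delta_0$ be the least power of two greater than $2K\sqrt nR$. Take any $x^\circ\in\Omega$ and a dyadic cube of side $\delta_0$ containing $T(x^\circ)$. This cube and its neighbors form a family $\mathcal W_0$ of $3^n$ cubes. They cover $T(\Omega)$, whose diameter is at most $2K\sqrt nR$.

Let $p_r(z)$ denote a point of $\Omega_r$ nearest to $z$. Ties are broken by a deterministic rule that does not involve the objective functions.

**Algorithm 1: Branching method**

*Input:* A game satisfying Assumption 2.1, and a modulus $M$. *Output:* The set $E$.

1. Set $\mathcal C:=\emptyset$.
2. For each $r$ with $\Omega_r\ne\emptyset$, set $\mathcal L:=\mathcal W_0$ and repeat the following until $\mathcal L$ is empty.
   - (a) Remove a cube from $\mathcal L$. Let $z$ be its center and $\delta$ its side. Put $\varepsilon:=\sqrt n\,\delta/2$ and $\bar x:=p_r(z)$.
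   - (b) If $\|T(\bar x)-z\|>(4K+1)\varepsilon$, discard the cube. Otherwise the cube *survives*.
   - (c) If it survives and $\varepsilon<1/4$, add $\bar x$ to $\mathcal C$.
   - (d) If it survives and $\varepsilon\ge1/4$, add its $2^n$ dyadic subcubes of side $\delta/2$ to $\mathcal L$.
3. Apply Algorithm 2 to $\mathcal C$.
4. For each remaining $x\in\mathcal C$, solve the problems $Q^\nu(x^{-\nu})$ and output $x$ if it is an equilibrium.

We call the cubes treated in step 2 *nodes*, and the points treated in step 4 *checked points*. The number of checked points is the quantity used in [19] to measure the effect of pruning.

### 4.2 Pruning procedure for the candidate set

**Algorithm 2: Pruning of candidates**

1. Delete each $x\in\mathcal C$ at which some player can strictly lower her cost by a feasible change of one variable by one unit.
2. Only if Assumption 2.2 is in force, put $m:=\lfloor\kappa\rfloor+1$. While $\mathcal C$ contains two distinct points congruent modulo $m$, name them $x$ and $y$ so that (3) with $M=m$ fails, and delete $x$.

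Corollary 3.3 guarantees that the naming in step 2 is possible.

**Proposition 4.1** *Under Assumption 2.1, Algorithm 1 terminates and returns $E$. All nodes have side $\delta\ge1/(4\sqrt n)$, and at most $\log(32KnR)$ different sides occur.*

*Proof* A cube is subdivided only if $\delta\ge1/(2\sqrt n)$. Together with $4\le\delta_0\le4K\sqrt nR$, this proves termination and the statements on the sides.

Let $x\in E\cap\Omega_r$. Some cube of $\mathcal W_0$ contains $T(x)$. By Theorem 3.2(i), every node of class $r$ containing $T(x)$ survives. Hence a node containing $T(x)$ with $\varepsilon<1/4$ is reached. There $\bar x=x$ by Theorem 3.2(ii), so $x$ enters $\mathcal C$.

Algorithm 2 deletes no equilibrium, by the definition of $E$ and Lemma 3.1. Step 4 removes all other points. □

## 5 Complexity results

Within one class, every node outside $\mathcal W_0$ is one of the $2^n$ children of a surviving cube. It therefore suffices to count the surviving cubes of each side.

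### 5.1 Monotone games

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, put $\gamma:=L/\mu$, and run Algorithm 1 with $M=\lceil4\kappa\rceil$. Then there are at most*

$$(\lfloor\kappa\rfloor+1)^n\ \text{ checked points}\qquad\text{and at most}\qquad(1760\sqrt n\,\gamma^3)^n\log(128\gamma nR)\ \text{ nodes}.$$

*Proof* After Algorithm 2, each residue class modulo $\lfloor\kappa\rfloor+1$ contains at most one candidate. This proves the first bound.

For the second, note that $1\le\kappa\le\gamma$ and $4\kappa\le M\le5\kappa$. Hence

$$t\mu\ge2,\qquad M\le5\gamma,\qquad 1\le K\le4\gamma.$$

Consider two surviving cubes of the same class $r$ and the same side $\delta$, with centers $z$ and $\tilde z$. Put $y:=p_r(z)$, $\tilde y:=p_r(\tilde z)$ and $u:=y-\tilde y$, and define

$$e:=(z-T(y))-(\tilde z-T(\tilde y)).$$

Since both cubes survive, $\|e\|\le2(4K+1)\varepsilon\le5K\sqrt n\,\delta$.

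The set $\Omega_r$ is a product over the players. Thus $y^\nu$ and $\tilde y^\nu$ are nearest to $z^\nu$ and $\tilde z^\nu$ in its $\nu$-th factor. Adding the inequalities $\|z^\nu-y^\nu\|^2\le\|z^\nu-\tilde y^\nu\|^2$ and $\|\tilde z^\nu-\tilde y^\nu\|^2\le\|\tilde z^\nu-y^\nu\|^2$ gives $\langle z^\nu-\tilde z^\nu,u^\nu\rangle\ge0$. Into this we substitute

$$z-\tilde z=u-t(F(y)-F(\tilde y))+e$$

and obtain

$$t\langle F^\nu(y)-F^\nu(\tilde y),u^\nu\rangle\le\|u^\nu\|^2+\|e^\nu\|\,\|u^\nu\|.$$

We take positive parts and sum over $\nu$. By (2) and the Cauchy–Schwarz inequality,

$$2\|u\|^2\le t\mu\|u\|^2\le\|u\|^2+\|e\|\,\|u\|.$$

It follows that $\|u\|\le\|e\|$, and therefore

$$\|z-\tilde z\|\le K\|u\|+\|e\|\le2K\|e\|\le10K^2\sqrt n\,\delta.$$

The centers lie on a grid of spacing $\delta$. So at most $(10K^2\sqrt n+1)^n\le(11K^2\sqrt n)^n$ cubes survive for each class and side. Each class then has at most $(22K^2\sqrt n)^n$ nodes of each side, a bound that also covers the $3^n$ initial cubes. Multiplying by $M^n$ and by the number of sides from Proposition 4.1 completes the proof. □

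The first bound is nearly attained by games of Cournot type on a box.

**Proposition 5.2** *For all integers $n\ge2$ and $k\ge1$, there is a strongly monotone quadratic game on a box, with $n$ variables and $\kappa=k$, that has at least $(k+1)^n/(nk+1)$ equilibria.*

*Proof* Take $n$ players with scalar strategies $x_i\in\{0,\dots,k\}$. The sum $\sum_jx_j$ takes $nk+1$ values. Hence some value $s$ is attained by at least $(k+1)^n/(nk+1)$ profiles. With $a:=1-1/k$, define

$$\theta_i(x):=\tfrac12x_i^2+a\,x_i\sum_{j\ne i}x_j-\left(as+\tfrac12\right)x_i.$$

The Jacobian of $F$ is $k^{-1}I+a\mathbf 1\mathbf 1^\top$, so we may take $\ell=1$ and $\mu=1/k$.

If $\sum_jx_j=s$, then $F_i(x)=x_i/k-\frac12\in[-\frac12,\frac12]$. Changing $x_i$ by an integer $h$ changes $\theta_i$ by $F_i(x)h+h^2/2\ge0$. All these profiles are therefore equilibria. □

No valid pruning rule removes an equilibrium. For integer $\kappa$, the bound on checked points in Theorem 5.1 is thus optimal up to the factor $n\kappa+1$, and its base cannot be lowered. The example also shows that no method can list $E$ in time polynomial in the input length alone, even for $n=2$.

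### 5.2 Random non-convex games

We now drop Assumption 2.2. The model below follows smoothed analysis [20], in the bounded-density form of Beier and Vöcking [2].

**Assumption 5.3** The strategy sets are deterministic and as in Assumption 2.1. The objective functions are

$$\theta_\nu(x)=\theta^\circ_\nu(x)+\tfrac12(x^\nu)^\top Q^\nu x^\nu+(C^\nu x^{-\nu}+d^\nu)^\top x^\nu.$$

The functions $\theta^\circ_\nu$ are deterministic, and $F^\circ:=(\nabla_{x^\nu}\theta^\circ_\nu)_\nu$ is $L_0$-Lipschitz on $\widehat\Omega$ for a given $L_0\ge0$. The matrices $Q^\nu$ are symmetric. Their upper triangular entries, including the diagonal, and all entries of the $C^\nu$ and $d^\nu$ are independent random variables in $[-1,1]$. Each of them lies in any given interval $I$ of length $|I|\ge1/R$ with probability at most $\phi|I|$.

This covers all densities bounded by $\phi$. It also covers the uniform distribution on $[-1,1]\cap R^{-1}\mathbb Z$, with $\phi=1$. The matrices $Q^\nu$ may be indefinite. For $\theta_\nu^\circ=0$ the objective functions have the form tested in [19], although the generator used there also sets some coefficients to zero, which our model does not cover with $\phi$ independent of $R$.

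We write $F(x)=F^\circ(x)+Ax+d$. Since $\|A\|_2\le n$, Assumption 2.1 holds with $\ell=L:=L_0+n$.

**Theorem 5.4** *Let Assumption 5.3 hold, and run Algorithm 1 with $M=1$ and $\ell=L=L_0+n$. The expected numbers of checked points and of nodes are at most*

$$(600\,nL\phi)^n\log(64nR)\qquad\text{and}\qquad(1200\,nL\phi)^n\log^2(64nR),$$

*respectively.*

*Proof* Here $t=1/(2L)$ and $4K+1=7$. There is a single class, and we write $p$ for $p_r$. Fix a side $\delta\ge1/(4\sqrt n)$. We count all dyadic cubes of this side that pass the test

$$\|T(p(z))-z\|\le\tfrac72\sqrt n\,\delta, \tag{5}$$

whether or not the algorithm visits them. For a center $z$, put $y:=p(z)$ and $\rho:=\max\{1,\|y\|_\infty\}\le R$. Both are deterministic.

*Step 1: the probability for one cube.* Condition (5) confines each component $(Ay+d)_i$ to a deterministic interval of length $14\sqrt nL\delta$.

Suppose first that $y\ne0$, and choose $j$ with $|y_j|=\rho$. The entries $A_{1j},\dots,A_{nj}$ are $n$ distinct independent coefficients. We condition on all the other coefficients. For $i\ne j$, the component $(Ay+d)_i$ then depends only on $A_{ij}$, with slope $y_j$. Once these $n-1$ entries are also revealed, $(Ay+d)_j$ depends only on $A_{jj}$, again with slope $y_j$.

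Each of the $n$ entries must therefore fall into an interval that is determined before the entry is revealed. Its length is $14\sqrt nL\delta/\rho\ge1/R$. Consequently,

$$\Pr[(5)\text{ holds}]\le\left(\frac{14\sqrt nL\phi\,\delta}{\rho}\right)^n. \tag{6}$$

For $y=0$, the independent entries of $d$ give the same bound.

*Step 2: distant cubes have large $\rho$.* Choose $v\in\Omega$ with minimal $\|v\|_\infty$, and define the deterministic point $z_*:=v-tF^\circ(v)$. Then $\|y-v\|_\infty\le2\rho$. For every realization of the coefficients,

$$\|T(y)-z_*\|_\infty\le\|y-v\|_\infty+tL_0\|y-v\|+t\|Ay+d\|_\infty\le2\rho+\sqrt n\rho+\rho\le4\sqrt n\rho.$$

Put $s:=\|z-z_*\|_\infty/\delta$. If (5) holds for some realization, then $s\le4\sqrt n\rho/\delta+\frac72\sqrt n$. If moreover $s>7\sqrt n$, this gives

$$s\le8\sqrt n\rho/\delta\le32nR.$$

By (6), such a cube passes the test with probability at most $(112\,nL\phi/s)^n$.

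*Step 3: summation.* For any $a>0$, at most $(2a+1)^n$ centers have $s\le a$. The cubes with $s\le7\sqrt n$ thus contribute at most $(15\sqrt n)^n$.

We group the remaining cubes that can pass the test by $2^k<s\le2^{k+1}$, with integer $k\ge0$. There are at most $\log(64nR)$ groups. Group $k$ contains at most $(5\cdot2^k)^n$ cubes, so its expected contribution is at most $(560\,nL\phi)^n$.

Taking $I=[-1,1]$ in Assumption 5.3 shows that $\phi\ge1/2$. Hence $15\sqrt n\le30\,nL\phi$, and the expected number of surviving cubes of side $\delta$ is at most

$$S:=(600\,nL\phi)^n\log(64nR).$$

Every checked point comes from a surviving cube of the smallest side, which proves the first bound. For each side, the expected number of nodes is at most $2^nS$. By Proposition 4.1 there are at most $\log(48nR)$ possible sides, and they do not depend on the random coefficients. This proves the second bound. □

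The logarithm in the first bound cannot be removed.

**Proposition 5.5** *Consider $n\ge2$ players with scalar strategies in $\{-R,\dots,R\}$. In Assumption 5.3, let $\theta^\circ_\nu=0$ and let all coefficients be uniform on $[-1,1]$. Then the expected number of equilibria is at least $c_n\lfloor\log(R+1)\rfloor$, where $c_n>0$ depends only on $n$.*

*Proof* Let $\rho=2^k$ with $0\le k<\lfloor\log(R+1)\rfloor$, and let $x\in\{\rho,\dots,2\rho-1\}^n$. For a player $i$, fix some $j\ne i$. The event

$$A_{ii}\in[\tfrac18,\tfrac14],\qquad|d_i|\le\tfrac18,\qquad|A_{il}|\le\tfrac1{16n}\ \text{ for all }l\notin\{i,j\}$$

has a probability $\pi_n>0$ that depends only on $n$. On this event, $|F_i(x)-A_{ij}x_j|\le3\rho/4$.

The values of $A_{ij}$ with $|F_i(x)|\le1/16$ then form a subinterval of $[-1,1]$ of length $1/(8x_j)\ge1/(16\rho)$. For these values, an integer deviation $h$ changes player $i$'s cost by $F_i(x)h+A_{ii}h^2/2\ge0$.

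Different players have independent coefficients. Hence $\Pr[x\in E]\ge(\pi_n/(32\rho))^n$. Summing over the $\rho^n$ points $x$ and over $k$ proves the claim with $c_n=(\pi_n/32)^n$. □

### 5.3 Running time in fixed dimension

We use two known results, both for a fixed number of variables.

- **(R1)** Given a convex set described by strict or non-strict rational polynomial inequalities of bounded degree, one can find an integer point in it, or decide that none exists, in polynomial time [11].
- **(R2)** An arbitrary rational quadratic function can be minimized over the integer points of a rational polytope in polynomial time. See Ari and Hildebrand [1], and the theorem of Wei stated in [3, Prop. 20].

**Corollary 5.6** *Fix $n$. Let the $g^\nu$ and $\theta_\nu$ be rational polynomials of fixed degree, and let the constants in the assumptions be rational parts of the input.*

*(i) Let Assumptions 2.1 and 2.2 hold, and let $\theta_\nu(\cdot,x^{-\nu})$ be convex on $\widehat X_\nu$ for all $\nu$ and all $x\in\Omega$. Then $E$ can be computed in time polynomial in the input length and $L/\mu$. The convexity condition is automatic if $F$ is strongly monotone on $\widehat\Omega$.*

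*(ii) Let Assumption 5.3 hold with affine $g^\nu$, quadratic $\theta_\nu^\circ$, and random rational coefficients of encoding length at most $b$. Then $E$ can be computed in expected time polynomial in the length of the deterministic input, $b$, $L_0$ and $\phi$.*

*Proof* After the substitution $x=r+Mw$, result (R1) decides whether $\Omega_r$ is empty and finds a point of it otherwise. All cube centers $z$ have polynomial encoding length. If $D$ is a common denominator of the entries of $z$, then $\|x-z\|^2\in D^{-2}\mathbb Z$ for integer $x$. So (R1) and bisection on the squared distance compute $p_r(z)$ in polynomial time. The tests involving norms and $\sqrt n$ become rational after squaring. Each node and each deletion in Algorithm 2 thus takes polynomial time.

In case (i), a point $x$ is checked by applying (R1) to the convex sets

$$\{y^\nu\in\widehat X_\nu\mid\theta_\nu(y^\nu,x^{-\nu})<\theta_\nu(x)\}.$$

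If $F$ is strongly monotone on $\widehat\Omega$, each $\theta_\nu(\cdot,x^{-\nu})$ has a monotone gradient and is therefore convex. In case (ii), a point is checked by (R2). Theorems 5.1 and 5.4 bound the numbers of nodes and checks. □

## 6 Conclusion

A nearest-point computation within a residue class gives a pruning test for smooth discrete games on bounded convex strategy sets. For strongly monotone games, the number of points left to check is bounded in terms of $n$ and $\kappa$ alone. For the random games of Assumption 5.3, its expectation grows at most logarithmically in $R$. Lower bounds on the number of equilibria show that the base of the first bound and the order of the second are optimal.

We do not claim that the bounds on the number of nodes are optimal. Their constants are large, and the method has not been tested numerically.

## A Comparison with [19, Thm. 3.2]

Let $U$ be the set of points in $\Omega$ at which no player can strictly lower her cost by a feasible change of one variable by one unit. Whenever [19, Thm. 3.2] excludes a point, its proof exhibits such an improving change. This is also true when the theorem is applied to a subproblem with smaller strategy sets, since the change remains feasible in the original game. Thus no choice of reference points or branchings lets that theorem exclude a point of $U$.

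A single application of our Theorem 3.2 need not exclude the same points as a single application of [19, Thm. 3.2]. The complete method, however, never leaves more points, and it can leave far fewer.

**Proposition A.1**

*(i) Under Assumption 2.1, Algorithm 1 checks no point that [19, Thm. 3.2] can exclude.*

*(ii) Let $N\ge1$, $q\ge2$ and $R\ge1$ be integers, and put $n=Nq$. There is a quadratic $N$-player game with polyhedral strategy sets and $\ell=L=\mu=1$ in which [19, Thm. 3.2] leaves at least $R^{n-N}/((q-1)!)^N$ points. In this game, Algorithm 1 with $M=4$ checks at most $2^n$ points and, for fixed $n$, uses $O(\log(2R))$ nodes.*

*Proof* By step 1 of Algorithm 2, all checked points lie in $U$. This proves (i).

For (ii), let $\theta_\nu(x):=\frac12\|x^\nu\|^2$ and

$$X_\nu:=\Big\{x^\nu\in\mathbb Z^q\ \Big|\ 0\le x_i^\nu\le R\ \ (i=1,\dots,q),\ \ \sum_{i=1}^qx_i^\nu\ge R\Big\}.$$

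Suppose that $\sum_ix^\nu_i=R$ for every $\nu$. Decreasing a variable is then infeasible, and increasing one raises the player's cost. Hence

$$|U|\ge\binom{R+q-1}{q-1}^N\ge\frac{R^{n-N}}{((q-1)!)^N}.$$

Since $F(x)=x$, Theorem 5.1 applies with $\kappa=\gamma=1$ and gives the remaining claims. □
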